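\documentclass[12pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{natbib}

\newcommand{\eig}{\mathrm{eig}}
\newcommand{\mcD}{\mathcal{D}}
\newcommand{\mcL}{\mathcal{L}}
\newcommand{\mcW}{\mathcal{W}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{remark}
\newtheorem{remark}[theorem]{Remark}

\title{\bf A Short Proof of Laplacian Consistency\\ in Graph Clustering}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Banerjee, Akbani and Baladandayuthapani justify their graph clustering method by bounding the operator norm error of a normalized Laplacian in terms of the Frobenius norm error of the edge weights. We prove their bound by summing one scalar inequality over pairs of vertices and applying the Cauchy--Schwarz inequality. The proof gives the stated constant for every number of vertices $p\ge2$ and for errors of any size. It needs no bound on the maximum degree and no lower bound on the estimated degrees. It also improves the factor $(\log p)^{3/4}p^{\kappa-1/4}$ to $(2\log p)^{1/2}$.
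\end{abstract}

\section{Introduction}

Spectral methods cluster the vertices of a weighted graph using the eigenvectors of its Laplacian [see \citet{luxburg} for a survey]. When the weights are estimated from data, one needs to know how much of their error passes to the Laplacian. \citet{bab} meet this question in a Gaussian graphical model, where the weights are absolute partial correlations. Their main theoretical result, Theorem~5.1 of that paper, bounds the error of the normalized Laplacian under conditions on the minimum and maximum degrees.

The difficulty is that the degrees in the normalization are also estimated. The original proof splits the error into three matrix products. It then bounds the inverse of the estimated degree matrix by a resolvent inequality, bounds the change in the square root of the degree matrix, and bounds the adjacency matrix by the maximum degree. The resolvent step needs the error to be small, and numerical factors are dropped when the three terms are added.

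We know of no later proof of that theorem, but there are several related estimates. The shortest route we know in the literature is the argument of \citet[proof of Theorem~3.1]{oliveira}, also used by \citet{chung}. It passes through the estimated weights normalized by the true degrees, expands the change of normalization into two further products, and uses the fact that a normalized Laplacian has spectrum in $[0,2]$. \citet[Lemma~11]{keriven} use the nonnegativity of the weights inside a bilinear form, and obtain a bound involving the minimum degrees of both graphs. Entrywise comparisons of two normalizations appear in \citet{le} and in \citet[Lemma~1]{kenlay}. The latter, for unweighted graphs whose relative degree changes are less than one, is the closest precursor of our scalar inequality.

In this article we keep Oliveira's intermediate normalization, but apply it to a single entry. The change of normalization is then the geometric mean of two degree ratios, and this is no farther from $1$ than the worse of the two ratios. What remains is to sum over the entries, which we do by the arithmetic--geometric mean argument behind the classical test of \citet{schur}. These ingredients are not new. Our contribution is to combine them so that the matrix perturbation estimates and the smallness conditions both disappear.

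Section~\ref{sec:prelim} fixes the notation. Section~\ref{sec:consistency} states the bound and its consequence for eigenvectors, and Section~\ref{sec:discussion} compares the proof with earlier ones. The proofs are in the Appendix.

\section{Basic problem and preliminaries}
\label{sec:prelim}

Let $W=(w_{lj})$ and $\mcW=(w^0_{lj})$ be the estimated and true weighted adjacency matrices on $p\ge2$ vertices. They are symmetric with nonnegative entries, and we write $e_{lj}=w_{lj}-w^0_{lj}$. As in \citet{bab}, the graphs have no loops. We use this only through $e_{ll}=0$, so one may equally keep the unit diagonal of a partial correlation matrix in both.

The degrees $d_l=\sum_jw_{lj}$ and $d^0_l=\sum_jw^0_{lj}$ form the diagonal matrices $D$ and $\mcD$. They are taken to be positive, so that the normalized Laplacians
\[
L=I-D^{-1/2}WD^{-1/2},\qquad \mcL=I-\mcD^{-1/2}\mcW\mcD^{-1/2}
\]
are defined. The largest relative error at a vertex is
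\[
\eta=\max_l\frac{1}{d^0_l}\sum_j|e_{lj}|.
\]
We write $\|\cdot\|_2$ for the Euclidean norm of a vector and the Frobenius norm of a matrix, and $\|\cdot\|_{(2,2)}$ for the operator norm. A symmetric matrix $A$ has eigenvalues $\eig_1(A)\le\dots\le\eig_p(A)$, and $\|A\|_{(2,2)}$ is the maximum of $|x^TAx|$ over unit vectors $x$.

\section{Consistency of the graph Laplacian}
\label{sec:consistency}

\subsection{Bounding the error of the estimated Laplacian}

The inequality between the two ends of the following chain is Theorem~5.1 of \citet{bab}. It is stated there with the further assumptions that $\kappa<1$ and that the maximum degree is at most $p^\kappa$.

\begin{theorem}
\label{thm:main}
Suppose that $d^0_l\ge p^{1/2}(\log p)^{-1/2}$ for all $l$. Then, for every $\kappa\ge1/2$,
\begin{align}
\|L-\mcL\|_{(2,2)}&\le2\eta\label{eq:a}\\
&\le\{2(1-1/p)\log p\}^{1/2}\,\|W-\mcW\|_2\label{eq:b}\\
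&\le(\log p)^{3/4}p^{\kappa-1/4}\,\|W-\mcW\|_2.\label{eq:c}
\end{align}
\end{theorem}

\begin{remark}
The degree assumption is not used for \eqref{eq:a}. The bounds in terms of $\|W-\mcW\|_2$ are symmetric in the two graphs, so for them the assumption may be placed on either graph.
\end{remark}

\begin{remark}
Suppose that $W$ and $\mcW$ are the entrywise absolute values of the estimated and true partial correlation matrices $R$ and $\mathcal R$. Taking absolute values does not increase distances. Under the degree assumption, $L$ is therefore consistent in the operator norm whenever $(\log p)^{1/2}\|R-\mathcal R\|_2\to0$ in probability.
\end{remark}

\subsection{Consequence for the eigenvectors}

For completeness we record the standard passage from Theorem~\ref{thm:main} to the eigenvectors used for clustering. It is the residual argument of \citet{davis} and \citet{yu}, applied to a kernel.

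Let the columns of $V$ be an orthonormal basis of the kernel of $\mcL$. Let $K$ be its dimension, and put $\delta=\eig_{K+1}(\mcL)$. Let the columns of $\hat V$ be orthonormal eigenvectors for the $K$ smallest eigenvalues of $L$. The sine of the largest principal angle between the two column spaces is $\|\sin\Theta(\hat V,V)\|_{(2,2)}=\|(I-VV^T)\hat V\|_{(2,2)}$.

\begin{proposition}
\label{prop:vec}
With $\epsilon=\|L-\mcL\|_{(2,2)}$, we have
\[
\|\sin\Theta(\hat V,V)\|_{(2,2)}\le\frac{\epsilon+\eig_K(L)}{\delta}\le\frac{2\epsilon}{\delta}.
\]
\end{proposition}

\begin{remark}
Theorem~5.2 of \citet{bab} states the bound $\epsilon/\delta$ when $\delta>2\epsilon$. The proposition gives this bound if the $K$ estimated eigenvalues are exactly zero. If they are only within $\epsilon$ of zero it can fail, as an example in the Appendix shows. The factor $2$ has no effect on consistency.
\end{remark}

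\section{Summary and discussion}
\label{sec:discussion}

The proof of Theorem~\ref{thm:main} never separates a weight from the degrees that normalize it. The only division by an estimated degree occurs in the sum $\sum_jw_{lj}/d_l$, which equals $1$. This removes the resolvent, square root and maximum degree estimates of the original proof. It also removes the lower bound on the estimated degrees that would have to be proved before applying the lemma of \citet{keriven}.

For comparison with \citet{oliveira}, put $N=I-L$ and $S=D^{1/2}\mcD^{-1/2}$. That argument bounds the change of normalization by
\[
\|SNS-N\|_{(2,2)}\le\|S-I\|_{(2,2)}\,\|N\|_{(2,2)}\,\bigl(1+\|S\|_{(2,2)}\bigr).
\]
The three factors are then handled in turn, by a mean value estimate for the square root, by the spectral bound for Laplacians, and by the smallness of the degree errors. This can be adapted to give the bound of \citet{bab} for large $p$. In our proof, the expansion and all three estimates are replaced by the fact that a geometric mean lies between its two arguments. A single summation then treats the errors in the degrees and in the weights together. There is no division into cases by the size of $p$ or of the error, and the resulting constant $2$ in \eqref{eq:a} is best possible.

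\appendix

\section{Proofs and additional examples}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Since $d_l-d^0_l=\sum_je_{lj}$, every ratio $d_l/d^0_l$ lies in $[1-\eta,1+\eta]$. Hence so does the geometric mean $g_{lj}$ of $d_l/d^0_l$ and $d_j/d^0_j$.

Given a unit vector $x$, put $y_l=|x_l|/\sqrt{d_l}$ and $z_l=|x_l|/\sqrt{d^0_l}$. Then $z_lz_j=g_{lj}y_ly_j$, and so
\begin{align*}
|x_l(L-\mcL)_{lj}x_j|&=|w_{lj}y_ly_j-w^0_{lj}z_lz_j|
=|(1-g_{lj})w_{lj}y_ly_j+e_{lj}z_lz_j|\\
&\le\eta\,w_{lj}\,\frac{y_l^2+y_j^2}{2}+|e_{lj}|\,\frac{z_l^2+z_j^2}{2}.
\end{align*}
Sum over $l$ and $j$, using symmetry together with $\sum_jw_{lj}=d_l$ and $\sum_j|e_{lj}|\le\eta d^0_l$. This gives
\[
|x^T(L-\mcL)x|\le\eta\sum_ld_ly_l^2+\eta\sum_ld^0_lz_l^2=2\eta,
\]
which proves \eqref{eq:a}.

Next, $e_{ll}=0$, and each other entry of row $l$ is repeated in column $l$. By the Cauchy--Schwarz inequality,
\[
\Bigl(\sum_j|e_{lj}|\Bigr)^2\le(p-1)\sum_{j\ne l}e_{lj}^2\le\frac{p-1}{2}\,\|W-\mcW\|_2^2.
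\]
Dividing by $(d^0_l)^2\ge p/\log p$ gives \eqref{eq:b}.

Finally, on taking fourth powers, \eqref{eq:c} follows from $4(1-1/p)^2\le p\log p$. This is the product of $1-1/p\le\log p$ and $4(1-1/p)\le p$, the latter being $(p-2)^2\ge0$.
\end{proof}

The proof also allows isolated vertices in the estimated graph, under the convention $0^{-1/2}=0$. At such a vertex $y_l=0$ and every $w_{lj}$ vanishes. The entrywise bound therefore still holds, and $\sum_ld_ly_l^2\le1$.

\begin{proof}[Proof of Proposition~\ref{prop:vec}]
The identity $x^TLx=\frac12\sum_{l,j}w_{lj}(x_l/\sqrt{d_l}-x_j/\sqrt{d_j})^2$ shows that $L$ is positive semidefinite, and likewise $\mcL$. So every unit vector $v$ in the column space of $\hat V$ satisfies
\[
\delta\|(I-VV^T)v\|_2\le\|\mcL v\|_2\le\|(\mcL-L)v\|_2+\|Lv\|_2\le\epsilon+\eig_K(L).
\]
Also, $x^TLx\le\epsilon$ for all unit vectors $x$ in the $K$-dimensional kernel of $\mcL$. The min--max principle gives $\eig_K(L)\le\epsilon$.
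\end{proof}

\medskip
\noindent\underline{Sharpness of \eqref{eq:a}.}
Let $M_1$ and $M_2$ be the adjacency matrices of the matchings $\{12,34\}$ and $\{13,24\}$. Take $\mcW=2M_1$ and $W=2(M_1+tM_2)$ with $t>0$. Then $\eta=t$ and $L-\mcL=t(M_1-M_2)/(1+t)$. This matrix has the eigenvector $(1,1,-1,-1)^T$ with eigenvalue $2t/(1+t)$. Letting $t\to0$ shows that the constant $2$ cannot be lowered.

\medskip
\noindent\underline{Failure of the eigenvector bound $\epsilon/\delta$.}
Let $\mcW$ consist of the triangles $\{1,2,3\}$ and $\{4,5,6\}$ with unit weights. Put
\[
a=(1,0,0,-1,0,0)^T,\quad b=(0,1,1,0,-1,-1)^T,\quad W=\mcW-\tfrac12(ab^T+ba^T).
\]
The weights of $W$ lie in $\{0,1/2,1\}$, and all degrees in both graphs equal $2$. Thus $L-\mcL=(ab^T+ba^T)/4$, so that $\epsilon=1/\sqrt2$, while $\delta=3/2>2\epsilon$.

The kernel of $\mcL$ is spanned by the all-ones vector $\mathbf 1$ and $a+b$. The matrix $L$ has eigenvalues $0$, $1/2$ and $1$ on $\mathbf 1$, $b$ and $a$ respectively, and $3/2$ on their orthogonal complement. The largest principal angle is therefore the angle between $b$ and $a+b$. Its sine is $1/\sqrt3$, which exceeds $\epsilon/\delta=\sqrt2/3$.

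\end{document}
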